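# On the Exact Boundary of Robust First-Order Progression

Claude

*Autonomous unpublished manuscript*

## Abstract

Progression updates a knowledge base after an action, and its result may require second-order logic. Local-effect, normal, and acyclic theories give sufficient conditions for it to be first-order. We give a necessary and sufficient condition for it to be *robustly* first-order. This means that a finite first-order progression exists however the occurrences of non-local-effect fluents are qualified by situation-independent side conditions, and whatever is additionally known about the other symbols. The condition is that the theory contains no arbitrarily long chains of implications between ground literals. It applies to all finite knowledge bases and effect conditions over relational fluents, with any quantifier alternation and any cyclic dependencies.

If chains are bounded, the progression is computable, and its size is linear once the chain bound, the nesting depth, and the local effects are fixed. Otherwise, some variant of the theory has no finite first-order progression, and with one more existential sentence it has no infinite one either. The condition is coNEXPTIME-complete for two-variable theories whose non-local-effect fluents occur under at most two quantifiers, although the plain existence of a finite first-order progression is undecidable there. For universal theories with constants, the condition is undecidable but guarantees a finite progression within the fragment.

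## 1 Introduction

An agent with incomplete knowledge of an unbounded world has to keep its knowledge base (KB) up to date as it acts. In the Situation Calculus [Reiter, 2001], this update is called *progression*. Lin and Reiter [1997] showed that it can lead from first-order (FO) to second-order (SO) logic. Since then, several classes with FO progression have been found, among them the local-effect and normal theories [Liu and Lakemeyer, 2009] and the acyclic ones [Liu and Claßen, 2024]. Claßen and Liu [2026] bound the size of these progressions, and show that they stay within the two-variable fragment FO² and within universal theories with constants (UTC).

We ask how far this line of work can go. The three classes restrict where the globally affected fluents may occur, and treat the formulas around them as black boxes. Their guarantees survive when such an occurrence is made subject to a further situation-independent condition. We call this property *robustness*. In the analysis of Claßen and Liu, the size of a progression is governed by paths in a graph of implications. We show that such paths, taken between ground literals, also determine whether a robust FO progression exists at all:

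> A theory is robustly FO progressable if and only if its implication chains have bounded length.

The difficult direction is sufficiency. Existential quantifiers turn the grounded theory into a formula with infinite disjunctions, so propositional compactness is unavailable. Forgetting can then express, for instance, that one infinite set is no larger than another. Our main technical result, a compactness theorem for constraint systems over arbitrary domains, implies that all such phenomena require long chains.

Sec. 2 fixes notation, Sec. 3 states the dichotomy, and Sec. 4 proves it as a theorem about forgetting in arbitrary FO sentences. We then turn to FO² (Sec. 5) and UTC (Sec. 6), and compare with earlier work in Sec. 7.

## 2 Preliminaries

We use FO logic with equality, where $\supset$ and $\equiv$ are abbreviations. The size $|\phi|$ is the number of symbols in $\phi$. Structures have at least two objects and may have any cardinality. We assume the axiom of choice.

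### 2.1 Situation Calculus

We follow the setting of Claßen and Liu [2026]. Fix a basic action theory (BAT) $\mathcal D$ with finitely many relational fluents and a finite initial KB $\mathcal D_{S_0}$ about objects. Fix also an executable ground action $\alpha$. We write $F(\vec x)$ for $F(\vec x,S_0)$ and $F'(\vec x)$ for $F(\vec x,do(\alpha,S_0))$, and treat $F$ and $F'$ as ordinary predicates. Situation-independent symbols and formulas are *rigid*.

After action terms have been removed using the unique names axioms, the successor state axioms (SSAs) for $\alpha$ read

$$\forall\vec x.\;F'(\vec x)\equiv\gamma_F^+(\vec x)\lor\bigl(\lnot\gamma_F^-(\vec x)\land F(\vec x)\bigr).$$

As usual, $\mathcal D_{S_0}$ must entail the *consistency conditions* $\forall\vec x.\,\lnot(\gamma_F^+\land\gamma_F^-)$. An SSA and its consistency condition are together equivalent to

$$\begin{aligned}\forall\vec x.\;&(\lnot\gamma_F^+\lor F')\land(\lnot\gamma_F^-\lor\lnot F')\\ {}\land{}&(\lnot F'\lor\gamma_F^+\lor F)\land(F'\lor\gamma_F^-\lor\lnot F).\end{aligned}\tag{1}$$

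The *transition sentence* $\Theta$ is the negation normal form of the conjunction of $\mathcal D_{S_0}$ and all sentences (1).

### 2.2 Progression

**Definition 1** ([Lin and Reiter, 1997; Vassos and Levesque, 2013]). A *progression* is a set of sentences over the rigid symbols and the predicates $F'$ that is equivalent to $\exists\vec F.\,\Theta$, where $\vec F$ lists all unprimed fluents.

### 2.3 Forgetting

The result of *forgetting* predicates $\vec P$ in $\phi$ is $\exists\vec P.\,\phi$. A fluent $F$ is *local-effect* (LE) if $\gamma_F^+$ and $\gamma_F^-$ are disjunctions of formulas $\vec x=\vec t\land\psi$, with $\vec t$ from a finite set $\Omega_F$ of ground tuples. The other fluents are *non-local-effect* (NLE). LE fluents can always be forgotten.

**Lemma 2** ([Liu and Lakemeyer, 2009]). *Let $\theta$ entail that each LE fluent $F$ agrees with $F'$ outside $\Omega_F$. Forgetting the LE fluents in $\theta$ gives the disjunction, over all choices of sets $A_F\subseteq\Omega_F$, of $\theta$ with each LE atom $F(\vec s)$ replaced by*

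$$\bigvee_{\vec t\in A_F}\vec s=\vec t\;\lor\;\Bigl(F'(\vec s)\land\bigwedge_{\vec t\in\Omega_F}\vec s\ne\vec t\Bigr).$$

We regard the sets $\Omega_F$ as fixed, so this step costs a constant factor in size. For $\Theta$, the tuple $\vec P$ will always consist of the unprimed NLE fluents.

For a sentence $\phi$ in negation normal form, a *literal* means a literal with a predicate from $\vec P$. A *condition* is a maximal subformula without $\vec P$. We assume that quantifiers outside conditions bind distinct variables. The *choice depth* of $\phi$ is the largest number of symbols $\lor$ and $\exists$ on a branch of its syntax tree, not counting those inside conditions.

## 3 Robust First-Order Progression

### 3.1 Variants

To *mask* an occurrence of an atom $P(\vec t)$ is to replace it by

$$\bigl(P(\vec t)\land G(\vec y)\bigr)\lor H(\vec y),$$

where $\vec y$ are the variables in scope, and $G,H$ are FO formulas without $\vec P$ that may use new symbols. Depending on $\vec y$, a mask keeps the atom, makes it true, or makes it false. A *masking* of $\phi$ masks each occurrence of a $\vec P$-atom and restores negation normal form.

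**Definition 3.** A *variant* of $\mathcal D$ is obtained by

1. masking the NLE atoms in $\mathcal D_{S_0}$ and on the right-hand sides of the SSAs for $\alpha$, using rigid formulas;
2. adding the consistency conditions for the masked $\gamma_F^\pm$ to the KB; and
3. adding finitely many sentences without NLE fluents to the KB.

$\mathcal D$ is *robustly FO progressable* wrt $\alpha$ if every variant has a finite FO progression.

Up to equivalence, $\mathcal D$ is a variant of itself. Item 2 keeps variants within the definition of a BAT. Masking the final atom $F(\vec x)$ of an SSA just adds effects: the effect conditions become $\gamma_F^+\lor(\lnot\gamma_F^-\land H)$ and $\gamma_F^-\lor(\lnot\gamma_F^+\land\lnot G\land\lnot H)$.

We also consider adding an *existential fact* to a KB. This is a sentence

$$\varepsilon=\bigvee_{P\in\vec P}\exists\vec x.\,\bigl(G_P(\vec x)\land P(\vec x)\bigr)\lor\bigl(H_P(\vec x)\land\lnot P(\vec x)\bigr)$$

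with rigid $G_P,H_P$.

### 3.2 Chains

Let the structure $\mathcal M$ interpret all symbols of $\phi$ except $\vec P$. The *ground tree* of $\phi$ expands $\forall$ into a conjunction and $\exists$ into a disjunction over the objects of $\mathcal M$, and evaluates all conditions and terms. Its leaves are truth values and ground literals. Two nodes *meet* at their lowest common ancestor.

A node is *live* if it is true when all literal leaves are replaced by true, and false when they are all replaced by false. By monotonicity, every other node is *outright* true or outright false. Let $T_{\mathcal M}(\phi)$ consist of the live nodes all of whose ancestors are live. Its leaves are literals. A conjunction in this tree has lost only outright true children, and a disjunction only outright false ones.

**Definition 4.** A *chain* of length $k$ in $\phi$ consists of a structure $\mathcal M$, ground literals $\lambda_0,\dots,\lambda_k$ with distinct atoms, and pairs $(m_1,\ell_1),\dots,(m_k,\ell_k)$ of leaves of $T_{\mathcal M}(\phi)$, called *links*, such that

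1. $m_i$ is labelled with the complement of $\lambda_{i-1}$, and $\ell_i$ with $\lambda_i$;
2. $m_i$ and $\ell_i$ meet at a disjunction; and
3. leaves of different links meet at conjunctions.

We say that $\phi$ has *bounded chains* if some number $L$ bounds the length of all its chains.

A chain is thus a copy of $(\lambda_0\supset\lambda_1)\land\dots\land(\lambda_{k-1}\supset\lambda_k)$ inside the ground tree. A node is given by one of finitely many subformula occurrences and a tuple of objects. Hence membership in $T_{\mathcal M}(\phi)$, the kind of node at which two leaves meet, and the existence of a chain of a given length are all FO expressible.

### 3.3 The Dichotomy

**Theorem 5.** *A BAT $\mathcal D$ is robustly FO progressable wrt $\alpha$ iff its transition sentence $\Theta$ has bounded chains. More precisely, there is a computable function $g$ for which the following hold.*

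1. *Let $\Theta$ have choice depth $h$ and chains of length at most $L$. Then a FO progression of size $O(g(L,h)\cdot|\Theta|)$ can be computed from $\Theta$ and $L$. Every variant has a finite FO progression, even after an existential fact is added.*
2. *Let $\Theta$ have unbounded chains. Then some variant has no finite FO progression and, after one existential fact is added, no FO progression at all.*

**Corollary 6.** *There is a procedure that halts exactly on the robustly FO progressable inputs $(\mathcal D,\alpha)$, and then returns a finite FO progression.*

*Proof.* Search, for all $L$ in parallel, for a FO refutation of "there is a chain of length $L+1$". Then apply Thm. 5. ∎

The classes studied by Claßen and Liu fall on the positive side. We assume, as the progression methods for these classes do, that the effect conditions of LE fluents mention no NLE fluent.

**Proposition 7.** *A local-effect BAT has no links. In a normal BAT, the length of a chain is at most the number of NLE fluents. In an acyclic BAT whose dependency graph has depth $d$, it is at most $2d$.*

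*Proof.* In a local-effect BAT, $\vec P$ is empty.

In a normal BAT, effect conditions mention no NLE fluent. A KB sentence mentioning an NLE fluent $F$ has the form $\psi(\vec x)\supset F(\vec x)$ or $F(\vec x)\supset\psi(\vec x)$, with no $F$ in $\psi$. Links therefore arise only from sentences $F(\vec x)\supset G(\vec x)$, and all atoms of a chain have the same arguments.

In an acyclic BAT, these mixed sentences are excluded, so the KB contributes no links. Each of $\gamma_F^+,\gamma_F^-$ contains at most one NLE atom, possibly repeated. This atom lies outside all quantifiers of the effect condition and belongs to a successor of $F$ in the dependency graph. For each tuple $\vec a$, the value of $F'(\vec a)$ satisfies the third or the fourth clause of (1). So the links from this instance of (1) join $F(\vec a)$ to at most one other atom. These edges form a forest of height at most $d$, in which a chain is a simple path. ∎

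The input of Ackermann's Lemma, $\forall\vec x(\psi\supset P(\vec x))\land\chi$ with $P$ absent from $\psi$ and negative in $\chi$, also has chains of length at most one.

For an example with a cyclic dependency, consider an action that opens all roads in both directions:

$$Road'(x,y)\equiv Road(y,x)\lor Road(x,y).$$

With the KB $\forall x\exists y\,Road(x,y)$, every link consists of two positive literals. With the KB $\forall x\forall y.\,\lnot Road(x,y)\lor\lnot Road(y,x)$, every link joins atoms $Road(a,b)$ and $Road(b,a)$. In either case chains have length at most one. With both sentences in the KB, there is the infinite chain

$$Road(0,1),\ \lnot Road(1,0),\ Road(1,2),\ \lnot Road(2,1),\ \dots$$

and robustness is lost.

## 4 Definability and Size of Forgetting

Thm. 5 follows from a result that does not mention actions.

**Theorem 8.** *Let $\phi$ be a FO sentence in negation normal form, of choice depth $h$.*

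1. *If its chains have length at most $L$, then $\exists\vec P.\,\phi$ is equivalent to a FO sentence of size $O(g(L,h)\cdot|\phi|)$ that is computable from $\phi$ and $L$.*
2. *If its chains are unbounded, there is a masking $\phi'$ such that $\exists\vec P.\,\phi'$ is not equivalent to a FO sentence. Moreover, for the existential fact $\varepsilon$ with new predicates $G_P,H_P$, the formula $\exists\vec P.\,\phi'\land\varepsilon$ is not equivalent to any set of FO sentences.*

*Proof of Thm. 5 from Thm. 8.* The KB and SSAs of a variant are together equivalent to $\Theta'\land\eta$, where $\Theta'$ is a masking of $\Theta$ and $\eta$ does not mention $\vec P$. Masking and adding $\eta$ can only remove leaves from $T_{\mathcal M}$, and they do not change where the remaining leaves meet. So chains still have length at most $L$. Any two literal leaves of $\varepsilon$ meet at a disjunction, so a chain has at most one link in $\varepsilon$. Adding $\varepsilon$ therefore raises the bound to at most $2L+1$. Item 1 now follows from Thm. 8(1) and Lemma 2.

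For Item 2, let $\mathcal D^*$ be the variant that masks every NLE occurrence with its own pair of new rigid predicates. Let it also contain $\forall\vec x.\,F(\vec x)\equiv R_F(\vec x)$ for each LE fluent $F$, with $R_F$ new and rigid. Forgetting the LE fluents in $\mathcal D^*$ merely renames them.

Take the masking $\Theta'$ given by Thm. 8(2). In a progression of $\mathcal D^*$, substitute $F$ for $R_F$, and the masks of $\Theta'$ for the mask predicates. An occurrence in an SSA has two copies in (1), which $\Theta'$ may mask differently. One copy lies in a clause satisfied by $F'(\vec x)$, and the other in a clause satisfied by $\lnot F'(\vec x)$. We substitute, by cases on $F'(\vec x)$, the mask of the copy whose clause is not already satisfied. The result is equivalent to $\exists\vec P.\,\Theta'$, or to $\exists\vec P.\,\Theta'\land\varepsilon$ if $\varepsilon$ was added. Thm. 8(2) gives both claims. ∎

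### 4.1 Long Chains

Masks can isolate any set $K$ of leaves. We encode $K$ by new predicates, one for each literal occurrence in $\phi$.

**Lemma 9.** *There is a masking $\phi^K$, using the predicates for $K$, with the following property. Let $K$ be a nonempty set of leaves of $T_{\mathcal M}(\phi)$, partitioned into groups of one or two. Suppose that the two leaves of a group meet at a disjunction, and that leaves of different groups meet at conjunctions. Then, in $(\mathcal M,K)$, the sentence $\phi^K$ says exactly that every group contains a true literal.*

*Proof.* Keep the leaves in $K$. For any other literal leaf, consider its lowest ancestor $u$ that has a leaf of $K$ below it. Make the leaf true if $u$ is a conjunction, and false if $u$ is a disjunction. These masks are FO definable from $K$.

Since $u$ is live, each child of $u$ without a leaf of $K$ becomes true if $u$ is a conjunction, and false otherwise. What remains is the subtree spanned by $K$. A disjunction with two remaining children has exactly one group below it, as a third leaf would meet one of the first two at that disjunction. All other branching nodes are conjunctions. ∎

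*Proof of Thm. 8(2).* Put $\phi'=\phi^K$. For each $k\ge3$, take a chain of length $k$ in a structure $\mathcal M_k$. Let $K$ contain all its leaves except $m_1$ and $\ell_k$. By Lemma 9, $\phi'$ says

$$\lambda_1\land\bigwedge_{1<i<k}(\lambda_{i-1}\supset\lambda_i)\land\lnot\lambda_{k-1},\tag{2}$$

so $\exists\vec P.\,\phi'$ is false.

Take a nonprincipal ultraproduct of these structures, together with their index sets. By Łoś's theorem, the hypotheses of Lemma 9 hold there, and $\phi'$ says (2) for a nonstandard $k$. Making $\lambda_i$ true exactly for the standard indices $i$ satisfies it. Thus $\exists\vec P.\,\phi'$ is false in every factor and true in the ultraproduct, so it is not a FO sentence.

The standard indices give an infinite chain $\lambda_0,\lambda_1,\dots$ in the ultraproduct. Reinterpret $K$ as the leaves of this chain other than $m_1$. Now $\phi'$ says $\lambda_1\land\bigwedge_{i>1}(\lambda_{i-1}\supset\lambda_i)$. Interpret $G_P,H_P$ so that $\varepsilon$ says that some $\lambda_i$ with $i\geq1$ is false. Then $\exists\vec P.\,\phi'\land\varepsilon$ is false. In a nonprincipal ultrapower over $\mathbb N$ it is true, again by making exactly the standard $\lambda_i$ true. A structure and its ultrapower satisfy the same FO sentences, which proves the second claim. ∎

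### 4.2 Constraint Systems

A *system* $C$ of width $w\geq1$ has a set of variables, each with a nonempty set of values, and a set of *nogoods*. All these sets may be infinite. A nogood is a sequence of at most $w$ pairs $(v,b)$, where the variables $v$ are distinct and $b$ is a value of $v$. We also regard it as a partial assignment. A *solution* is a total assignment containing no nogood.

A partial assignment $\mu$ is *$k$-refutable* if there is a decision tree that, on every total $\tau\supseteq\mu$, reads at most $k$ values of $\tau$ and outputs a nogood contained in $\tau$. The tree may branch infinitely.

For a partial assignment $\pi$, let $N-\pi$ be $N$ without the pairs whose variable is in $\operatorname{dom}\pi$. The *restriction* $C|\pi$ has the variables outside $\operatorname{dom}\pi$. Its nogoods are the sequences $N-\pi$ for the nogoods $N$ that are compatible with $\pi$.

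Let $\rho$ be a partial assignment and $N\not\subseteq\rho$ a nogood. Let $(v,b)$ be the first pair of $N$ that is not in $\rho$. If $v\in\operatorname{dom}\rho$, then $\rho$ *rejects* $N$ at $v$. Otherwise $N$ is *open* at $v$. The *head* of $N$ consists of its variables up to and including $v$.

**Definition 10.** A *$\rho$-trail* is a nonempty sequence of nogoods $N_1,\dots,N_t$ such that, for every $i<t$,

1. $\rho$ rejects $N_i$ at a variable $v_i$, its *pivot*;
2. $v_i$ occurs in $N_{i+1}$; and
3. every later $N_j$ agrees with $\rho$ on those of its variables that lie in the head of $N_i$.

It is *open at $v$* if $N_t$ is. A *trail* is a $\rho$-trail for some $\rho$. We call $\rho$ *closed* for a set $X$ of nogoods if no $\rho$-trail starting in $X$ is open.

For fixed $w$, define

$$k^*=(k+w)\,2^{k+w},\qquad k_0=0,\qquad k_r=r\,w^2\,(k_{r-1})^*.$$

**Theorem 11.** *Let $C$ have width $w$, and let every trail have at most $r$ members. Then either $C$ has a solution, or the empty assignment is $k_r$-refutable.*

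The proof builds a solution from partial assignments that can be imposed at a bounded cost. Call $\pi$ *$k$-harmless* in $C$ if $N-\pi$ is $k$-refutable in $C$ for every nogood $N$ compatible with $\pi$.

**Lemma 12.**

1. *If $\pi$ is $k$-harmless in $C$ and $\pi'$ is $k'$-harmless in $C|\pi$, then $\pi\cup\pi'$ is $(k+k')$-harmless in $C$.*
2. *For any family $(\pi_i)_{i\in I}$ of $k$-harmless assignments, some $wk$-harmless assignment has domain $\bigcup_i\operatorname{dom}\pi_i$.*

*Proof.* For Item 1, let $N$ be compatible with $\pi\cup\pi'$, and let $\tau\supseteq N-(\pi\cup\pi')$. With $k'$ reads we find a nogood $M-\pi$ of $C|\pi$ inside $\tau$. With $k$ more we find a nogood of $C$.

For Item 2, well-order $I$. Let $\pi(v)=\pi_i(v)$ for the least $i$ with $v\in\operatorname{dom}\pi_i$. Let $N$ be compatible with $\pi$, and let $i_1<\dots<i_s$ be the indices used in this way for the variables of $N$. Then $s\le w$.

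Given $\tau\supseteq N-\pi$, put $\tau_{s+1}=\tau$, and obtain $\tau_j$ by overwriting $\tau_{j+1}$ with $\pi_{i_j}$. Then $N\subseteq\tau_1$. Any nogood $M\subseteq\tau_j$ is compatible with $\pi_{i_j}$ and satisfies $M-\pi_{i_j}\subseteq\tau_{j+1}$. So from $M$, with $k$ reads of $\tau_{j+1}$, we find a nogood inside $\tau_{j+1}$. Each read costs at most one read of $\tau$. After $s$ such steps we have a nogood inside $\tau$. ∎

The next lemma makes a tentative choice harmless, once all trails leading away from it have been dealt with.

**Lemma 13.** *Let $C'=C|\{(v,c)\}$, and let $X'$ be the set of nogoods of $C'$ that come from nogoods containing $(v,c)$. Suppose that $\pi$ is $k$-harmless in $C'$, is closed for $X'$, and contains no nogood of $C'$. Then $\pi\cup\{(v,c)\}$ is $k^*$-harmless in $C$.*

*Proof.* Let $M$ be a nogood compatible with $\pi\cup\{(v,c)\}$, and put $\mu=M-(\pi\cup\{(v,c)\})$. Then $\mu$ is $k$-refutable in $C'$. Fix a decision tree for this, extended to read all variables of the nogood it outputs. It makes at most $k+w$ reads.

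Let $\tau\supseteq\mu$ be a total assignment for $C$. We maintain a finite set $Y\subseteq\operatorname{dom}\pi$, initially empty. Let $\tau_Y$ be $\tau$ without $v$, overwritten by $\pi$ on $Y$. It extends $\mu$. The invariant is:

> For each $y\in Y$, there is a $\pi$-trail from $X'$ whose last member is rejected at $y$, and $\tau_Y$ agrees with $\pi$ on the heads of all its members.

Run the decision tree on $\tau_Y$. It outputs a nogood $N'\subseteq\tau_Y$ of $C'$, coming from a nogood $N$ of $C$. If $N$ mentions neither $v$ nor a variable in $Y$, then $N\subseteq\tau$, and we output $N$.

Otherwise $N'$ ends a $\pi$-trail from $X'$. If $N$ mentions $v$, this trail is $N'$ alone. If $N$ mentions some $y\in Y$, we append $N'$ to the trail for $y$, which the invariant permits. Since $\pi$ is closed and contains no nogood, it rejects $N'$ at some variable $z$. We have $\tau_Y(z)=N'(z)\ne\pi(z)$, so $z\notin Y$. Add $z$ to $Y$ and run the tree again. The invariant is preserved: $\tau_Y$ now agrees with $\pi$ on the head of $N'$, and no earlier agreement is lost.

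To count the runs, associate with each run a string of $k+w$ bits. Its $i$-th bit says whether the $i$-th variable read is in $Y$, and unused positions are zero. The variable $z$ was read in the run that added it. The next run is identical until it first reads $z$, and there the bit changes from 0 to 1. So the strings increase lexicographically. There are at most $2^{k+w}$ runs, and hence at most $k^*$ reads. ∎

**Lemma 14.** *In a system of width $w$, suppose that every trail starting in $X$ has at most $r$ members. Then some $k_r$-harmless assignment is closed for $X$.*

*Proof.* We use induction on $r$, for all systems at once. If $r=0$, then $X$ is empty and the empty assignment works. Let $r\ge1$ and $k=k_{r-1}$. We construct assignments $\emptyset=\pi_0\subseteq\pi_1\subseteq\cdots$ such that

- $\pi_s$ is $swk^*$-harmless, and
- if a $\pi_s$-trail from $X$ is open at $v$, then $v\in\operatorname{dom}\pi_{s+1}$.

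Given $\pi_s$, put $E=C|\pi_s$. By Lemma 12, it suffices to find, for each such $v$, a $k^*$-harmless assignment in $E$ whose domain contains $v$. Let $N_1,\dots,N_t$ be a $\pi_s$-trail from $X$ that is open at $v$, and let $b=N_t(v)$.

*Case 1: $\{(v,c)\}$ is $k$-refutable in $E$ for every $c\ne b$.* Then $\{(v,b)\}$ is $(k+1)$-harmless in $E$. To see this, read $v$. The value $b$ completes the nogood in question, and any other value can be refuted. Since $k+1\le k^*$, we are done.

*Case 2: $\{(v,c)\}$ is not $k$-refutable in $E$ for some $c\ne b$.* Put $E'=E|\{(v,c)\}$, and define $X'$ as in Lemma 13. Consider a $\rho$-trail of $E'$ from $X'$. Its members come from nogoods $M_1,\dots,M_j$ of $C$ that are compatible with $\pi_s\cup\{(v,c)\}$, where $M_1$ contains $(v,c)$. The heads of $N_1,\dots,N_t$ lie in $\operatorname{dom}\pi_s\cup\{v\}$. Therefore

$$N_1,\dots,N_t,M_1,\dots,M_j$$

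is a $(\pi_s\cup\{(v,c)\}\cup\rho)$-trail of $C$, and so $j\le r-1$.

By induction, some $k$-harmless assignment $\pi$ in $E'$ is closed for $X'$. It contains no nogood of $E'$, since otherwise the empty assignment would be $k$-refutable in $E'$. Lemma 13 supplies the required assignment.

It remains to show that the construction reaches a closed assignment. If $N_1,\dots,N_t$ is open at the $p$-th variable of $N_t$, call $(t-1)w+p$ its *extent*. For trails from $X$, extents lie between $1$ and $rw$. We claim that every open $\pi_s$-trail from $X$ has extent greater than $s$.

This is clear for $s=0$. Take a $\pi_{s+1}$-trail from $X$ that is open at $v$. Scan its heads in order, up to the first variable $v'\notin\operatorname{dom}\pi_s$. The members scanned form a $\pi_s$-trail open at $v'$, which has extent greater than $s$. By construction $v'\in\operatorname{dom}\pi_{s+1}$, so the scan stopped strictly before $v$. This proves the claim.

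Hence $\pi_{rw}$ is closed for $X$, and it is $rw^2k^*$-harmless. ∎

*Proof of Thm. 11.* Apply Lemma 14 to the set of all nogoods, obtaining $\pi$. If $\pi$ contains a nogood $N$, then $N-\pi=\emptyset$ is $k_r$-refutable. Otherwise, being closed, $\pi$ rejects every nogood. Every total extension of $\pi$ is then a solution. ∎

### 4.3 Bounded Chains

Let $\phi$ have choice depth $h$, and put $w=h+1$. When $T=T_{\mathcal M}(\phi)$ is nonempty, define a system $C_{\mathcal M}$ of width $w$ as follows.

- Each ground $\vec P$-atom is a variable whose values are true and false.
- Each disjunction in $T$ is a variable whose values are its children in $T$.
- Each leaf $\ell$ of $T$ gives a nogood. It lists the disjunctions above $\ell$ from the root downwards, each with the child leading to $\ell$. It ends with the atom of $\ell$ and the truth value that falsifies $\ell$.

Given a partial assignment, call a node *selected* if every disjunction strictly above it is assigned the child leading to it. Under a solution, every selected leaf is true. By induction upwards, so is every selected node. A solution therefore yields $\mathcal M\models\exists\vec P.\,\phi$.

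**Lemma 15.** *If the chains of $\phi$ have length at most $L$, then every trail of $C_{\mathcal M}$ has at most $w(w^L+1)$ members.*

*Proof.* Let $N_1,\dots,N_t$ be a $\rho$-trail. By Def. 10(3), a pivot never lies in an earlier head. In particular, the pivots are distinct.

If the pivot $v_i$ is a disjunction, it is selected, and $N_{i+1}$ agrees with $\rho$ up to and including $v_i$. So the next pivot, if there is one, is either a disjunction in the subtree $\rho(v_i)$ or the atom of a leaf in that subtree. At most $h$ consecutive pivots are therefore disjunctions. If no pivot is an atom, then $t\le w$. Otherwise let $p_0,\dots,p_q$ be the pivots that are atoms, in order. Then $t\le w(q+2)$, and it suffices to prove $q+1\le w^L$.

Let $\ell_j$ be the leaf of the nogood with pivot $p_j$, and let $\lambda_j$ be its literal. This leaf is selected, and $\lambda_j$ is true under $\rho$. For $1\le j\le q$, let $m_j$ be the leaf of the nogood that follows the one with pivot $p_{j-1}$. This nogood agrees with $\rho$ on $p_{j-1}$. Hence $m_j$ carries the complement of $\lambda_{j-1}$, and the pivot of its nogood is a selected disjunction $u_j$. The leaf $m_j$ lies below $u_j$ but outside the subtree $\rho(u_j)$, whereas $\ell_j$ lies inside that subtree. Since pivots avoid earlier heads,

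$$\text{for }j<a,\text{ the node }u_a\text{ is neither }u_j\text{ nor an ancestor of }u_j.\tag{3}$$

Starting from the empty chain $\Gamma_{q+1}$, we construct for $j=q,\dots,1$ a chain $\Gamma_j$ from $\lambda_{j-1}$ to $\lambda_q$. Each of its links has the form $(m_a,\ell_b)$ with $j\le a\le b$ and meets at $u_a$. These meeting nodes are pairwise incomparable. As they are selected, they meet each other at conjunctions, which gives Def. 4(3).

If no link of $\Gamma_{j+1}$ meets below $u_j$, put $(m_j,\ell_j)$ in front. Otherwise take the last link $(m_a,\ell_b)$ that meets below $u_j$. Replace it and all links before it by $(m_j,\ell_b)$. This pair meets at $u_j$, because $\ell_b$ is selected. In both cases (3) keeps the meeting nodes incomparable.

Give a link the weight $h-e$, where $e$ is the number of disjunctions strictly above its meeting node. Weights lie in $\{1,\dots,h\}$. List the weights of a chain from its last link to its first, and pad with zeros to length $L$. Each step of the construction increases this string lexicographically. There are $w^L$ strings, so $q+1\le w^L$. ∎

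We now express the absence of a short refutation by a FO sentence, using finite approximations in the style of Barwise [1976]. The sentence describes a game. In each *round*:

- Refuter gives values to the universally quantified variables of $\phi$ outside conditions, and to a tuple $\vec z_P$ for each $P\in\vec P$.
- Verifier gives values to the existentially quantified variables outside conditions, to a bit $\beta_e$ for each symbol $\lor_e$ outside conditions, and to a bit $\beta_P$ for each $P\in\vec P$.

A bit is an equation between two new variables. A superscript $i$ marks the copy of a variable used in round $i$. Define $\chi^{ij}$ and $\kappa^{ij}(\chi)$ recursively:

| $\chi$ | $\chi^{ij}$ | $\kappa^{ij}(\chi)$ |
|---|---|---|
| condition $\psi$ | $\psi^i$ | true |
| $P(\vec t)$ | $\vec t^{\,i}=\vec z_P^{\,j}\supset\beta_P^j$ | true |
| $\lnot P(\vec t)$ | $\vec t^{\,i}=\vec z_P^{\,j}\supset\lnot\beta_P^j$ | true |
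| $\chi_1\land\chi_2$ | $\chi_1^{ij}\land\chi_2^{ij}$ | $\kappa^{ij}(\chi_1)\land\kappa^{ij}(\chi_2)$ |
| $\chi_1\lor_e\chi_2$ | $(\beta_e^i\land\chi_1^{ij})\lor(\lnot\beta_e^i\land\chi_2^{ij})$ | $(\beta_e^i\equiv\beta_e^j)\land\kappa^{ij}(\chi_1)\land\kappa^{ij}(\chi_2)$ |
| $\forall x\,\chi_1$ | $\chi_1^{ij}$ | $x^i=x^j\supset\kappa^{ij}(\chi_1)$ |
| $\exists y\,\chi_1$ | $\chi_1^{ij}$ | $y^i=y^j\land\kappa^{ij}(\chi_1)$ |

Writing $\vec x^{\,i}$ and $\vec y^{\,i}$ for the two players' variables in round $i$, put

$$W_n=\forall\vec x^{\,1}\exists\vec y^{\,1}\cdots\forall\vec x^{\,n}\exists\vec y^{\,n}\bigwedge_{i,j\le n}\bigl(\phi^{ij}\land\kappa^{ij}(\phi)\bigr).$$

This sentence does not mention $\vec P$, and has size $O(n^2|\phi|)$.

**Lemma 16.** *Suppose that the empty assignment is $k$-refutable in every $C_{\mathcal M}$ that has no solution. Then $W_{k+2w}$ is equivalent to $\exists\vec P.\,\phi$.*

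*Proof.* Suppose an interpretation of $\vec P$ satisfies $\phi$ in $\mathcal M$. Choose a child of each disjunction in the ground tree, a true one whenever possible. Verifier wins by following these choices from the top down and setting $\beta_P$ to the value of $P(\vec z_P)$.

Conversely, suppose $\mathcal M\not\models\exists\vec P.\,\phi$. We give a winning strategy for Refuter. We may assume that Verifier respects all formulas $\kappa^{ij}(\phi)$.

A round *fits* a node if it gives the universal variables above the node the values on the path to it. A round that fits a disjunction *names* one of its children through Verifier's move. By $\kappa$, all rounds that fit a disjunction name the same child. A node is *reached* if, at each disjunction strictly above it, the child leading to it has been named. If round $i$ fits a reached leaf, then $\phi^{ij}$ can hold only if the table entry for that leaf holds.

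Once an outright false node is reached, Refuter wins within $w$ further rounds. He descends from it, taking an outright false child at each conjunction. At each disjunction he plays a fitting round and follows the named child. After at most $h$ rounds he has reached a false condition, and one more fitting round wins.

This settles the case of an outright false root. Otherwise the root is live and $C_{\mathcal M}$ has no solution. Refuter runs the decision tree of depth $k$, and then reads the variables of the nogood it outputs. He obtains the value of each variable not yet read in one round:

- For an atom $P(\vec a)$, he plays $\vec z_P=\vec a$ and takes $\beta_P$.
- For a disjunction, he plays a fitting round. He takes the named child if it is in $T$, and an arbitrary child in $T$ otherwise.

After at most $k+w$ rounds, these values contain the nogood of some leaf $\ell$. Suppose that some disjunction above $\ell$ has its named child outside $T$. At the highest such disjunction, the named child is reached and outright false, so Refuter wins in $w$ more rounds. Otherwise $\ell$ is reached, and he plays a round $i$ that fits it. If $j$ is the round in which its atom was read, then $\phi^{ij}$ is false. ∎

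*Proof of Thm. 8(1).* Let $r=w(w^L+1)$. By Lemma 15 and Thm. 11, Lemma 16 applies with $k=k_r$. Take $g(L,h)=(k_r+2w)^2$. ∎

## 5 The Two-Variable Fragment

Corollary 6 gives only a semi-decision procedure. With two variables we can do better. We allow constants but no other function symbols, and predicates of arity at most two. Call a BAT a *shallow FO²-BAT* wrt $\alpha$ if $\Theta$, before its variables are renamed apart, is in FO², and each NLE atom lies in the scope of at most two quantifiers. Conditions may be arbitrary FO² formulas.

**Theorem 17.** *Deciding whether a shallow FO²-BAT is robustly FO progressable is coNEXPTIME-complete.*

*Proof.* By the ultraproduct in Sec. 4.1, $\Theta$ has unbounded chains iff some structure carries an infinite chain $\lambda_0,\lambda_1,\dots$. We express this in C², the two-variable fragment with counting, whose satisfiability problem is in NEXPTIME [Pratt-Hartmann, 2005].

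A node of $T=T_{\mathcal M}(\Theta)$ is a subformula occurrence together with at most two objects. So sets of nodes can be encoded by new predicates of arity at most two. We require pairwise disjoint sets $S,U,A,B\subseteq T$ with the following properties.

1. The parent of a node in $S\cup U$, if it exists, is in $S$. Each node in $A$ has a parent in $A\cup U$, and each node in $B$ has a parent in $B\cup U$.
2. Each node in $U$ is a disjunction with exactly one child in $A$ and exactly one in $B$. Each inner node in $A$ has exactly one child in $A$, and likewise for $B$. Each disjunction in $S$ has at most one child in $S\cup U$.
3. Each ground atom occurs at no more than one leaf in $A$ and no more than one leaf in $B$. Each leaf in $B$ has a complementary leaf in $A$. The atom of some leaf $m_1\in A$ occurs at no leaf in $B$.

An infinite chain provides such sets. Take its meeting nodes for $U$ and their strict ancestors for $S$. Take for $A$ and $B$ the paths from just below the meeting nodes to the leaves $m_i$ and $\ell_i$.

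Conversely, Items 1 and 2 pair the leaves in $A$ with those in $B$. Each pair meets at a disjunction, and different pairs meet at conjunctions. Send each leaf in $A$ to the leaf in $A$ that is complementary to its partner. By Item 3, this map is injective and misses $m_1$. The orbit of $m_1$ gives an infinite chain.

Liveness is expressed in FO² by substituting truth values for literals. Items 1 and 2 count over one variable at a time. For Item 3, fix a ground atom and a literal occurrence. Each variable in scope is either determined by the atom or absent from the literal. So "at least one" and "at most one" matching leaf can be said in C², using $\exists^{\le1}x\exists y\,\psi\land\forall x\exists^{\le1}y\,\psi$ when both variables are absent. Boolean combinations cover all occurrences. The resulting sentence has polynomial size.

For hardness, we reduce from unsatisfiability of constant-free FO² sentences $\psi$, which is coNEXPTIME-complete [Grädel et al., 1997]. Treat the symbols of $\psi$ as rigid, and relativize $\psi$ to a new nonempty predicate. The result $\psi^\circ$ has an infinite model iff $\psi$ is satisfiable. Take the KB $\psi^\circ\land\forall x\forall y(\lnot P(x)\lor P(y))$ and an action that makes the fluent $P$ false everywhere. Chains are bounded iff $\psi$ is unsatisfiable. ∎

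Robustness is essential for this result. To see why, take a finite set of tile types. Let $\mathit{Tile}$ be the rigid universal sentence saying that each pair $(x,y)$ carries exactly one tile, that $(x,y)$ and $(z,y)$ match horizontally when $E(x,z)$, and that $(x,y)$ and $(x,z)$ match vertically when $E(y,z)$.

An $E$-walk through $n$ vertices in a model of $\mathit{Tile}$ yields a tiling of the $n\times n$ square. Conversely, such a tiling expands the directed path on $n$ vertices to a model. By König's lemma, the walks in models of $\mathit{Tile}$ have bounded length iff the plane cannot be tiled. This is undecidable [Berger, 1966].

**Proposition 18.** *It is undecidable whether a shallow FO²-BAT has a finite FO progression.*

*Proof.* Write $\lnot\mathit{Tile}$ as a disjunction of sentences $\exists x_1x_2x_3\bigwedge_s\psi_s(x_{i_s},x_{j_s})$, with each $\psi_s$ quantifier-free. Using unary fluents $Q_1,Q_2,Q_3$, replace each disjunct by

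$$\bigwedge_i\exists x\,Q_i(x)\land\bigwedge_s\forall x\forall y\bigl(Q_{i_s}(x)\land Q_{j_s}(y)\supset\psi_s(x,y)\bigr).$$

For the resulting sentence $\delta$, the formula $\exists\vec Q.\,\delta$ is equivalent to $\lnot\mathit{Tile}$. Let $\sigma$ say that a unary fluent $P$ contains a rigid set $I$, is closed under $E$, and avoids a rigid set $J$. Take the KB $\delta\lor\sigma$ and an action that makes all fluents false everywhere.

Apart from the new fluent values, the progression says that $\mathit{Tile}$ fails or no $E$-walk leads from $I$ to $J$. If the plane cannot be tiled, walks in models of $\mathit{Tile}$ are bounded, and this is a FO sentence. Otherwise it fails on tiled paths of every length, with $I$ and $J$ as endpoints, and holds in their nonprincipal ultraproduct. So it is not a FO sentence. ∎

We remark that $W_n$ uses more than two variables. Entailment of FO² queries over the rigid symbols and the predicates $F'$ nevertheless remains decidable, since the progression and $\Theta$ entail the same such queries.

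## 6 Universal Theories with Constants

In a *UTC-BAT*, the KB and the SSAs for $\alpha$ are universal sentences whose only function symbols are constants. Arenas et al. [2018] showed that such a theory always has a UTC progression, which may have to be infinite.

**Theorem 19.** *Every UTC-BAT with bounded chains has a finite UTC progression. It is undecidable whether a UTC-BAT has bounded chains.*

*Proof.* For a UTC-BAT, Verifier chooses only bits. Expanding their quantifiers into finite disjunctions turns $W_n$ into a formula built from universal formulas by $\land$, $\lor$, and $\forall$. Its prenex form is universal, and Lemma 2 preserves this.

For the second claim, take the KB

$$\mathit{Tile}\land\forall x\forall y\bigl(E(x,y)\land P(x)\supset P(y)\bigr)$$

and an action that makes $P$ false everywhere. Its chains correspond to the simple $E$-paths in models of $\mathit{Tile}$, read forwards or backwards. They are bounded iff the plane cannot be tiled. ∎

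The numbers $k_r$ grow as a tower of exponentials. For universal theories this can be avoided, because all variables of $C_{\mathcal M}$ have finitely many values. The classical completeness argument for model elimination [Loveland, 1968] then applies.

**Proposition 20.** *If every variable has finitely many values, Thm. 11 holds with $rw$ in place of $k_r$. Hence, for UTC-BATs, Thm. 5(1) holds with $g(L,h)=(h+1)^{2L+4}$.*

*Proof.* Suppose there is no solution. We read values of a total assignment and maintain three objects:

- the assignment $\rho$ read so far;
- a $\rho$-trail $N_1,\dots,N_t$; and
- a finite set $Z\ni N_t$ of nogoods, minimal such that every total extension of $\rho$ contains a member of $Z$.

Compactness provides the initial $Z$, and $N_1$ is any member. By minimality, some total $\sigma\supseteq\rho$ contains $N_t$ and no other member of $Z$.

Read the unread variables of $N_t$ in order. If all agree with $N_t$, output it. Otherwise stop at the first disagreement, say at $v$, obtaining $\rho'$. Changing $\sigma$ at $v$ gives a total $\sigma'\supseteq\rho'$. Choose $Z'\subseteq Z$ minimal for $\rho'$, and choose $N_{t+1}\in Z'$ contained in $\sigma'$. This nogood differs from $N_t$, so it is not contained in $\sigma$ and must mention $v$. It is compatible with $\rho'$, so it extends the trail. The process ends after at most $r$ nogoods and $rw$ reads.

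For the last claim, use $r=w(w^L+1)$ and $k=rw$ in Lemma 16. ∎

This size bound concerns the FO progression, before bits are expanded to obtain the UTC form.

## 7 Related Work and Discussion

We have characterized the action theories whose progression through a given action is robustly FO. The closest earlier results are the sufficient conditions of Liu and Lakemeyer [2009] and Liu and Claßen [2024], and the size and closure results of Claßen and Liu [2026]. The implication graphs and path counting in the last of these suggested our notion of a chain. Liu and Claßen [2025] give further classes, the disjunctive normal and PANACK theories, that can be progressed repeatedly. We do not address iteration.

Robustness depends on how a theory is written, and is stronger than the mere existence of a FO progression. It deliberately disregards arguments that depend on the exact interplay of several occurrences of a fluent. Examples are explicit definitions of fluents in the KB [Lin and Reiter, 1997] and bounds on their extensions [De Giacomo et al., 2016]. Our theorem does not subsume those results.

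More broadly, Thm. 8 concerns SO quantifier elimination. Ackermann [1935] used the induction axiom to show that elimination can fail. Sec. 4.1 recovers his example from any sentence with unbounded chains. The standard elimination methods are SCAN [Gabbay and Ohlbach, 1992] and DLS [Doherty et al., 1997]. Conradie [2006] studies the inputs on which DLS succeeds, and Achammer et al. [2025] extract witnesses from SCAN derivations. These works analyze particular algorithms, whereas Thm. 8 characterizes definability under all maskings.

Boundedness also characterizes FO definability of positive inductions [Barwise and Moschovakis, 1978]. FO-rewritability is decidable for monadic and guarded monotone SNP [Feier et al., 2017; Barsukov et al., 2023]. The latter results need no robustness assumption, but they concern restricted universal sentences over finite structures. We allow arbitrary FO sentences and structures.

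Harmless assignments are a quantitative relaxation of *autarkies* [Monien and Speckenmeyer, 1985]. Van Gelder [1999] relates autarkies to failed model elimination searches, and Kullmann [2011] develops them for finite-domain constraints. Trails are related to the alternating paths of Plaisted and Yahya [2003]. We are not aware of an earlier counterpart of Thm. 11 for infinite domains.

Two questions remain open. First, our general bound $g$ is non-elementary, and we have no matching lower bound. Second, we do not know whether robust FO progressability is decidable for all FO²-BATs, without the restriction on quantifier scope.
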